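# Linear response for spiking neuronal networks from correlations of bounded order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the spontaneous spike correlations needed, in the worst case, to predict the linear response of the discrete-time Leaky Integrate-and-Fire chain studied by Cessac, Ampuero and Cofré. Fix the leak, and let $\Lambda$ bound the total input to a neuron in units of the noise. For large $\Lambda$ and $\sqrt\Lambda\le d\le c\Lambda^2$, we construct two networks with the same synapses in which the spontaneous spike trains of any $d$ neurons have the same law, up to $e^{-c\Lambda^2}$ per time step. Yet the same stimulus raises a firing rate in one network and lowers it in the other, with gain at least $\exp(-C(d^2/\Lambda)^{1/3})$. When $d$ is of order $\sqrt\Lambda$, the size and the relaxation time of these networks are polynomial in $\Lambda$. The exponent is sharp: in the same range, correlations of order at most $d$, known within $e^{-Cd}$, determine each value of the response kernel of a firing rate within $C\exp(-c(d^2/\Lambda)^{1/3})$, whatever the number of neurons.

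## 1 Introduction

A neuronal network keeps emitting spikes when nothing stimulates it. The same synapses shape this spontaneous activity and transmit stimuli, so one may hope to read the effect of a stimulus in the spontaneous spikes. For a weak stimulus $S$, the variation of a firing rate $r$ takes the form
$$\delta^{(1)}[r(n)]=\sum_{m\ge1}K(m)\,S(n-m),\tag{1}$$
and the problem is to recover the kernel $K$.

Cessac, Ampuero and Cofré [1] expressed $K$ through spontaneous correlations, and expanded these in *monomials*, that is, products of spike variables. The expansion contains monomials of all degrees. They asked which ones matter and how this depends on the dynamics. They also suggested, from the exponential decay of correlations, that pairs or triplets might be enough. Three questions follow.

(i) **Information.** Do the correlations of low order determine the response, by any method?

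(ii) **Order.** If not, what order is needed for a given coupling and a given accuracy?

(iii) **Origin.** Is a failure necessarily due to unobserved neurons or to extremely slow relaxation?

We answer them, for data of exponentially small but nonzero error, in the discrete-time Leaky Integrate-and-Fire (LIF) model of [1, Section 5]. Let $\Lambda$ be the total input to a neuron in units of the noise, and assume that it is large. With correlations known within $e^{-c\Lambda^2}$, the order needed in the worst case to obtain a value of $K$ within $\varepsilon$ is
$$d\asymp\sqrt\Lambda\,\log^{3/2}(1/\varepsilon),\qquad e^{-c\Lambda}\le\varepsilon\le c.\tag{2}$$
The lower bound is our main result. It holds with all neurons observed, all time lags allowed, and the synaptic matrix known. For fixed $\varepsilon$ it is attained by networks of polynomial size and polynomial relaxation time.

**Fluctuation-response relations.** The relation of [1] is reviewed in [2]. Lindner [3] obtained exact second order relations for single Integrate-and-Fire neurons, which use the membrane potential in addition to the spikes. For networks, pairwise correlations have been related to response and connectivity by linearization [4], and by an expansion in the inverse square root of the network size [5]. We do not know of an earlier lower bound on the order of the spike correlations that determine the response.

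**Inference from moments.** Huggins, Adams and Broderick [6] reduce inference in Generalized Linear Models to moments, by approximating the log-likelihood with a polynomial. For equilibrium Ising models of width $\Lambda$, Jayakumar et al. [7] recover the couplings efficiently from moments of order $O(\Lambda+\log(1/\varepsilon))$. Their question is computational, since pairs already determine an Ising model. Our upper bound follows the polynomial strategy of these papers. The square root appears because a neuron rarely acts against a strong input, so that the approximation takes place near an endpoint of an interval. The same effect governs the approximate degree of the OR function [8]. We control the error by sandwiching polynomials, as in [9].

**Hiding information from small sets of variables.** Our example uses the duality between polynomial approximation and distributions with equal marginals [10], the symmetrization of Minsky and Papert [11], and the private circuits of Ishai, Sahai and Wagner [12], built from threshold gates [13]. The additional difficulty is that two different networks must differ at some neuron, and this neuron is observed together with its inputs. We make the network measure its own parameter and use the result to conceal the difference.

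Section 2 recalls the model and the tools. Section 3 proves the general upper bound. Section 4 constructs the example and deduces (2).

## 2 Spike trains, transition probabilities and linear response

The leak $\gamma\in[0,1)$ is fixed throughout. The letters $c,C$ denote positive constants which depend only on $\gamma$ and may change from line to line. We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function.

### 2.1 The discrete-time LIF model

Let $\omega_k(n)=1$ if neuron $k\in\{1,\dots,N\}$ spikes at time $n$, and $\omega_k(n)=0$ otherwise. Its input and its age are
$$J_k(n)=I_k+\sum_jW_{kj}\omega_j(n),\qquad a=a_k(n)=\inf\{l\ge1:\omega_k(n-l)=1\}.$$
Given the past, the neurons spike independently with probabilities $\Phi(U_k(n))$, where
$$U_k(n)=\frac1{s_a}\sum_{l=1}^a\gamma^{l-1}\big(J_k(n-l)+S_k(n-l)\big),\qquad s_a^2=\sum_{l=1}^a\gamma^{2(l-1)}.\tag{3}$$
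Equivalently, $\omega_k(n)=\mathbf 1\{U_k(n)+\xi_k(n)>0\}$ with independent standard Gaussian variables $\xi_k(n)$.

These are the transition probabilities used in [1], and we take them as the definition of the model. The noise intensity is our unit, and the constant current $I_k$ may depend on the neuron. A firing threshold $\theta$ has been absorbed by subtracting $\gamma\theta$ from $W_{kk}$ and $(1-\gamma)\theta$ from $I_k$. The memory is unbounded if $\gamma>0$ and has depth one if $\gamma=0$.

**Definition.** A network has *strength at most* $\Lambda\ge1$ if $|I_k|+\sum_j|W_{kj}|\le\Lambda$ for every $k$.

In the spontaneous regime $S=0$, this gives $|U_k(n)|\le A:=\Lambda/(1-\gamma)$. A time at which all $\xi_k(n)$ exceed $A$ makes every neuron spike and erases the memory. Hence there is a unique stationary law, whose expectation we denote by $\mathbb E$.

A tilde will indicate that $a$ is replaced by $\min(a,D)$, for a given integer $D$. Then $\tilde U_k(n)$ depends only on the last $D$ spiking patterns, and
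$$|\tilde U_k(n)|\le A,\qquad |U_k(n)-\tilde U_k(n)|\le CA\gamma^D.\tag{4}$$

**Definition.** The *correlations of order at most* $d$ are the averages $\mathbb E[\omega_{k_1}(n_1)\cdots\omega_{k_j}(n_j)]$, $j\le d$, for arbitrary neurons and times. We set
$$\beta=(d^2/\Lambda)^{1/3}.$$

**Definition.** A network has *relaxation time at most* $\tau$ if, for any two histories up to time $0$ and all $n\ge0$, the conditional laws of $(\omega(m))_{m>n}$ differ by at most $4\cdot2^{-n/\tau}$ in total variation.

### 2.2 The linear response formula

Put $y_k(n)=2\omega_k(n)-1$, and call $z_k(n)=y_k(n)U_k(n)$ the *margin*. With
$$\ell=-\log\Phi,\qquad \lambda=-\ell'=\varphi/\Phi,$$
the logarithm of the transition probability is $-\sum_k\ell(z_k(n))$.

Apply a pulse $S_k(0)$ to neuron $k$, and let $f$ be an observable of finite range. Denote by $K_k[f]$ the derivative of the average of $f$ with respect to the amplitude of the pulse, at amplitude zero. Differentiating the product of the transition probabilities gives the formula of [1]:
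$$K_k[f]=\sum_{n\ge1}\mathbb E[f\,w_n\zeta_n],\qquad \zeta_n=y_k(n)\lambda(z_k(n)),\qquad w_n=\frac{\gamma^{n-1}\mathbf 1\{a_k(n)\ge n\}}{s_{a_k(n)}}.\tag{5}$$
Given the past, $\zeta_n$ has mean zero and mean absolute value $2\varphi(U_k(n))\le1$. Also $|\zeta_n|\le C\Lambda$ and $0\le w_n\le\gamma^{n-1}$. For the firing rate of neuron $j$, the kernel in (1) is $K(n)=K_k[\omega_j(n)]$.

### 2.3 Polynomials and the Gaussian function

We use four classical facts [14, 15]. In the first two, $p$ is a real polynomial of degree at most $m$ with $|p|\le1$ on an interval $\mathcal I$.

**(P1) Bernstein and Chebyshev.** At a complex point within distance $t$ of $\mathcal I$, $|p|\le\exp(2m\sqrt{t/|\mathcal I|})$. At a real point at distance $t>0$,
$$|p|\le|T|=\cosh\big(2m\operatorname{arsinh}\sqrt{t/|\mathcal I|}\big),$$
where $T$ is the Chebyshev polynomial of degree $m$ of $\mathcal I$, with maximum $1$ on $\mathcal I$.

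**(P2) Markov.** On $\mathcal I$, $|p'|\le2m^2/|\mathcal I|$.

**(P3) Favard, Akhiezer and Krein.** A $2\pi$-periodic function $G$ of class $C^r$ is uniformly within $\frac\pi2(m+1)^{-r}\|G^{(r)}\|_\infty$ of a trigonometric polynomial of degree at most $m$.

**(P4) Two constants.** Let $\Psi$ be entire, with $|\Psi|\le\varepsilon$ on $[-R,R]$ and $|\Psi|\le\Gamma$ on $|z|=R$. In the upper half-disc, $|\Psi(z)|\le\varepsilon^{1-h}\Gamma^h$, where $h=\frac2\pi\arg\frac{R+z}{R-z}$.

For $\Re z<0$ and a standard Gaussian variable $\xi$,
$$\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zt-t^2/2}\,dt=\mathbb E\,\frac1{-z+i\xi}.$$
Applying Jensen's inequality to the real part for the lower bound, we get
$$\frac{|\Re z|}{1+|z|^2}\le\left|\frac{\Phi(z)}{\varphi(z)}\right|\le\frac1{|\Re z|},\qquad \Re z<0.\tag{6}$$

The function $\Phi$ has a complex zero $z_0$. Otherwise, since $\Phi(z)+\Phi(-z)=1$, it would omit both $0$ and $1$, contrary to Picard's theorem. We may take $\Im z_0>0$. Moreover $\Re z_0>0$, by (6) and because $\Re\Phi=1/2$ on the imaginary axis.

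## 3 Linear response from correlations of bounded order

**Theorem 1.** *Let $\Lambda\ge1$ and $\sqrt\Lambda\le d\le\Lambda^2$. Consider networks of strength at most $\Lambda$, of any size.*

*(a) For each network and each neuron $k$ there is a polynomial $P_k$ in the spike variables, of degree at most $d/2$, such that*
$$|K_k[f]-\mathbb E[fP_k]|\le Ce^{-c\beta}$$
*for every $f$ of finite range with $|f|\le1$.*

*(b) There is $C_1=C_1(\gamma)$ with the following property. Suppose that two networks on the same neurons have all their correlations of order at most $d$ equal within $e^{-C_1d}$. Then their responses satisfy*
$$|K_k[f]-K'_k[f]|\le Ce^{-c\beta}$$
*for every $k$ and every function $f$ of at most $d/2$ spike variables with $|f|\le1$.*

### 3.1 Approximation of the potential

The margin ranges over $[-A,A]$, but large negative values have Gaussian probability. We may therefore let the error grow on the negative side.

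**Lemma 1.** *Let $m$ be an integer with $\sqrt A\le m\le A^2/32$. Put $\kappa=m/\sqrt A$ and $R=(32\kappa)^{2/3}$. For $g\in\{\lambda,\ell\}$ there are polynomials $p_g,Q$ of degree at most $2m$, bounded by $C$ on $[0,A]$, such that*
$$|g(z)-p_g(z)|\le Q(z),\qquad \Phi(z+1)Q(z)\le Ce^{-cR},\qquad z\in[-A,A].$$

*Proof.* Note that $\kappa\ge1$ and $10\le R\le A$.

We first extend $g$ to complex arguments. By (6), $|\lambda(z)|\le3|\Re z|$ when $\Re z\le-1$ and $|\Im z|\le1$. When $\Re z\ge2$ and $|\Im z|\le\Re z/2$, we have $|\varphi(z)|\le e^{-3(\Re z)^2/8}$, and (6) at $-z$ gives $|1-\Phi(z)|\le1/2$. Using compactness in between, we find $b\in(0,1/3]$ such that $\Phi$ has no zero in
$$\mathcal D=\{z:|\Im z|\le b(1+(\Re z)_+)\}.$$
These bounds, and integration of $\ell'=-\lambda$ along vertical segments, give $|g(z)|\le C(1+(\Re z)_-)^2$ on $\mathcal D$.

Parametrize $[-2R,A]$ by $z(t)=-2R+\psi^2$, with $\psi=\sqrt{A+2R}\,\sin(t/2)$. For $|\Im t|\le\eta:=c/\sqrt{RA}$, with $c$ small, we have $|\Im\psi|\le b/(4\sqrt R)$. Hence
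$$\Re z\ge-2R-1,\qquad(\Re\psi)^2\le3R(1+(\Re z)_+).$$
Since $\Im z=2\,\Re\psi\,\Im\psi$, it follows that $z(t)\in\mathcal D$. The even periodic function $G(t)=g(z(t))$ is thus bounded by $CR^2$ in the strip, and $\|G^{(r)}\|_\infty\le CR^2r!\,\eta^{-r}$ on the real line.

Apply (P3) with $r=\lfloor\eta m/e\rfloor$, and take the even part of the approximation. Since $\eta m\ge cR$, we obtain a polynomial $p_g$ of degree at most $m$ with
$$|g-p_g|\le Ce^{-cR}\quad\text{on }[-2R,A].$$

Let $T$ be the Chebyshev polynomial of degree $m$ of the smaller interval $[-R,A]$. By (P1),
$$\tfrac12e^{\kappa\sqrt t}\le|T(-R-t)|\le e^{2\kappa\sqrt t},\qquad0\le t\le A.$$
For $-A\le z\le-2R$ we therefore have
$$|p_g(z)|\le CR^2|T(z)|,\qquad|g(z)|\le Cz^2\le C|T(z)|,\qquad|T(z)|\ge\tfrac12e^{R/32}.$$
So $Q=Ce^{-cR}(1+T^2)$, with suitable constants, dominates $|g-p_g|$ on $[-A,A]$. Finally, $|T|\le1$ on $[-R,A]$, while for $z\le-R$ the choice of $R$ gives
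$$\Phi(z+1)T(z)^2\le\exp\big(4\kappa\sqrt{|z|}-z^2/8\big)\le1.\qquad\square$$

### 3.2 Proof of Theorem 1

Since $|K_k[f]|\le1/(1-\gamma)$, we may assume that $\beta$ is large. Take $m=D=\lfloor d/32\rfloor$. Lemma 1 then applies, with $R\ge c\beta$.

Fix $k$ and $n$, drop them from the notation, and put $\tilde z=y\tilde U$. As $\Lambda\le d^2$ and $\beta\le d$, we have $A^2\gamma^D\le Ce^{-c\beta}$. Also $|g'|\le CA$ on $[-A,A]$. Hence (4) gives $|U-\tilde U|\le1$ and
$$|g(z)-g(\tilde z)|\le Ce^{-c\beta},\qquad \mathbb E\,Q(\tilde z)=\mathbb E\sum_{y=\pm1}\Phi(yU)Q(y\tilde U)\le Ce^{-c\beta}.\tag{7}$$
Furthermore $\tilde w_n=0$ for $n>D$, and $\sum_n\|w_n-\tilde w_n\|_\infty\le C\gamma^D$.

Once the $D+1$ variables $\omega_k(n-D),\dots,\omega_k(n)$ are fixed, $y\tilde w_n$ is constant. The margin $\tilde z$ is then affine in the spike variables, with coefficients of absolute sum at most $A$. Therefore
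$$P_k=\sum_{n=1}^D\tilde w_n\,y_k(n)\,p_\lambda(\tilde z_k(n))$$
has degree at most $D+1+2m\le d/2$. Part (a) follows from (5), (7) and Lemma 1.

For (b), let $h$ be either $1$ or $f\,y\,\mathbf 1\{\min(a,D)\ge n\}/s_{\min(a,D)}$. The polynomials $h\,p_g(\tilde z)$ and $Q(\tilde z)$ have degree at most $d$. We claim that their monomial coefficients have absolute sum at most $e^{Cd}$. Indeed, if $p_g$ or $Q$ is written as $\sum c_iz^i$, then (P1) and Cauchy's estimate on $|z|=2A$ give $\sum|c_i|A^i\le Ce^{6m}$. Splitting according to the $D+1$ variables above costs a factor at most $3^{D+1}$, and expanding $f$ costs at most $3^{d/2}$.

For $C_1$ large, the averages of these polynomials in the two networks thus differ by at most $e^{-d}$. In particular $\mathbb E'Q(\tilde z)\le Ce^{-c\beta}$, although $\tilde z$ is computed with the parameters of the first network. We obtain
$$|\mathbb E[hg(z)]-\mathbb E'[hg(z)]|\le\varepsilon_1:=Ce^{-c\beta}.\tag{8}$$
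By symmetry, (8) also holds for the margin $z'=yU'$ of the second network.

It remains to compare the two margins. We have $\ell''(z)=\lambda(z)(z+\lambda(z))$. This lies in $(0,1)$, because $z+\lambda(z)=\mathbb E[z-\xi\mid\xi\le z]$ and $1-\ell''(z)=\operatorname{Var}(\xi\mid\xi\le z)$. Consequently
$$\ell(z')-\ell(z)-\ell'(z)(z'-z)\ge\int_z^{z'}(\ell'(t)-\ell'(z))\ell''(t)\,dt=\tfrac12(\lambda(z')-\lambda(z))^2.$$
The term $\ell'(z)(z'-z)=-\zeta_n(U'-U)$ has mean zero under $\mathbb E$. Take expectations, exchange the two networks, and add. By (8) with $h=1$,
$$\tfrac12(\mathbb E+\mathbb E')\big[(\lambda(z)-\lambda(z'))^2\big]\le\mathbb E[\ell(z')-\ell(z)]+\mathbb E'[\ell(z)-\ell(z')]\le2\varepsilon_1.$$
Hence $|\mathbb E[h\lambda(z)]-\mathbb E'[h\lambda(z')]|\le\varepsilon_1+2\sqrt{\varepsilon_1}$. Multiplying by $\gamma^{n-1}$ and summing over $n\le D$ proves (b). $\square$

### 3.3 Comparison with the truncated monomial decomposition

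One cannot in general replace $P_k$ by the first terms of the Hammersley-Clifford expansion used in [1]. Take $\gamma=0$ and $M$ neurons $x_i$ with zero input. Let neuron $k$ receive $u=-B+(2B/M)\sum_ix_i$. Then
$$\zeta_1=\omega_k(1)G(u)-\lambda(-u),\qquad G(u)=\frac{\varphi(u)}{\Phi(u)\Phi(-u)}.$$
The part of degree $j$ of $G(u)$ is $\binom{\sum_i x_i}{j}\Delta^jG(-B)$, where $\Delta$ is the forward difference of step $2B/M$. As $M\to\infty$, it converges boundedly in probability to $G^{(j)}(-B)B^j/j!$. The parts of $\lambda(-u)$ likewise converge to constants.

Truncating $\zeta_1$ at degree $d$ therefore gives, for its covariance with $\omega_k(1)$, the limit
$$\frac14\sum_{j<d}\frac{G^{(j)}(-B)B^j}{j!}.$$
The function $G$ has a pole at $-z_0$, and $|B-z_0|<B$ for large $B$. For such $B$ these sums are unbounded in $d$, although the presynaptic spikes are independent.

## 4 An example: two networks with opposite responses

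We now show that no method improves the exponent of Theorem 1.

**Theorem 2.** *There are positive constants $c_0,c_1,C,\Lambda_0$, depending only on $\gamma$, such that the following holds for $\Lambda\ge\Lambda_0$ and integers $\sqrt\Lambda\le d\le c_0\Lambda^2$. There are two networks of strength at most $\Lambda$, indexed by $\sigma=\pm1$, which have the same synaptic matrix and differ only in the constant current of one neuron, with these properties.*

*(a) Their size and their relaxation time are at most $\Lambda^Ce^{C\beta^2}$.*

*(b) For every set $\mathcal J$ of at most $d$ neurons and every finite set $\mathcal T$ of times, the two spontaneous laws of $(\omega_k(n))_{k\in\mathcal J,n\in\mathcal T}$ differ by at most $|\mathcal T|e^{-c_1\Lambda^2}$ in total variation. All correlations of order at most $d$ agree within $e^{-c_1\Lambda^2}$.*

*(c) There are neurons $\mathsf s,\mathsf o$ and a lag $n_*$ such that the kernels $K^\sigma(n)=K_{\mathsf s}[\omega_{\mathsf o}(n)]$ satisfy*
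$$\sigma K^\sigma(n_*)\ge e^{-C\beta},\qquad\sum_{n\ne n_*}|K^\sigma(n)|\le e^{-c_1\Lambda^2}.$$

The sign $\sigma$ is added to the current of a *probe* neuron $\mathsf p$. The rest of the network occasionally tests the probe and learns $\sigma$. Between tests, it sends the probe inputs which cancel the effect of $\sigma$ on low order statistics. It also uses $\sigma$ to choose the sign of the response of $\mathsf o$. The whole computation is encoded so that $d$ neurons reveal nothing about it.

Call a quantity *moderate* if it is at most $\Lambda^Ce^{C\beta^2}$, and *negligible* if it is a moderate multiple of $e^{-c\Lambda^2}$. These constants will not depend on $c_0$, which is chosen last. Since $\beta^2\le c_0^{4/3}\Lambda^2$, all our negligible quantities are at most $e^{-c_1\Lambda^2}$ when $c_0$ is small and $\Lambda_0$ is large.

### 4.1 The input distributions

Put $B=(1-\gamma)\Lambda/13$. For an even integer $M$ and a word $x\in\{0,1\}^M$, let
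$$u(x)=-B+\frac{2B}M\sum_ix_i.$$
The values of $u$ form a grid $\mathcal U\subset[-B,B]$ which contains $0$.

**Lemma 2.** *One can choose $M$ and a negative power $q$ of $2$, with $M$ and $1/q$ moderate, so that the following hold. Sums are over $\mathcal U$, and $p$ is an arbitrary polynomial of degree at most $d$.*

*(a) There is a signed measure $\nu$ with*
$$\sum|\nu|=1,\qquad\sum\nu\,\Phi\,p=0,\qquad\sum\nu\,\varphi\ge e^{-C\beta}.$$

*(b) There are probability measures $\pi_+,\pi_-$ such that, with $\mu_\sigma=q\delta_0+(1-q)\pi_\sigma$, neither $\sum\mu_\sigma(u)p(u)$ nor $\sum\mu_\sigma(u)\Phi(u+\sigma)p(u)$ depends on $\sigma$.*

*Proof.* In this proof $R=C_0\beta$. We take $C_0$ so large that $R^{3/2}\ge64d/\sqrt B$ and that $R$ exceeds a large absolute constant. For $c_0$ small, $R\le B/2$.

Take $M\ge16d^2$. If $|p|\le1$ on $\mathcal U\cap[R,B]$, then $|p|\le2$ on $[R,B]$ by (P2). By (P1),
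$$\max_{|z|\le t}|p(z)|\le2\exp\big(4d\sqrt{t/B}\big)\le2e^{t^2/16},\qquad t\ge R.\tag{9}$$
The same holds with $[-B,-R]$ in place of $[R,B]$.

(a) Let $\varepsilon_*=\min_p\max_{\mathcal U}|\Phi p-\varphi|$, so that $\varepsilon_*\le\varphi(0)$. By the duality of $\ell^1$ and $\ell^\infty$, it suffices to show that $\varepsilon_*\ge e^{-C\beta}$.

A minimizer $p$ satisfies $|p|\le2$ on $\mathcal U\cap[R,B]$. By (9), the entire function $\Psi=\Phi p-\varphi$ is bounded by $e^{CR^2}$ on $|z|\le2R$. By Cauchy's estimate, so is $\Psi'$ on $[-R,R]$. A moderate choice of $M$ therefore ensures that
$$\max_{[-R,R]}|\Psi|\le\varepsilon_*+e^{-R^2}\le1.$$
At the zero $z_0$ of $\Phi$ we have $\Psi(z_0)=-\varphi(z_0)\ne0$. The exponent $h$ of (P4) at this point is at most $C/R\le1/2$. Thus
$$|\varphi(z_0)|\le\big(\varepsilon_*+e^{-R^2}\big)^{1/2}e^{CR}.$$
The constants here are absolute and $R$ is large, so $\varepsilon_*\ge e^{-CR}$.

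(b) Let $q$ be the largest power of $2$ not exceeding $e^{-R^2/16}/8$. For each $\sigma$, as $\pi_\sigma$ varies, the vectors
$$\Big(\sum\mu_\sigma(u)\Phi(u+\sigma)u^j,\ \sum\mu_\sigma(u)(1-\Phi(u+\sigma))u^j\Big)_{0\le j\le d}$$
form a compact convex set. We must show that the two sets meet.

If they do not, a hyperplane separates them strictly. This gives polynomials $p_0,p_1$ of degree at most $d$ such that the functions
$$G_\sigma(u)=\Phi(u+\sigma)p_1(u)+(1-\Phi(u+\sigma))p_0(u)$$
satisfy
$$q\big(G_+(0)-G_-(0)\big)>(1-q)\Big(\max_{\mathcal U}G_--\min_{\mathcal U}G_+\Big).\tag{10}$$

Consider together the values of $p_1$ on $\mathcal U\cap[R,B]$ and of $p_0$ on $\mathcal U\cap[-B,-R]$. If they were all equal, $p_0=p_1$ would be constant, contradicting (10). After adding a common constant and multiplying by a positive number, we may assume that their extremes are $-1$ and $1$.

For $|u|\ge R$, (9) gives $|p_1(u)-p_0(u)|\le4e^{u^2/16}$, while $\Phi(1-|u|)\le e^{-u^2/8}$. So $G_\pm$ are within $1/2$ of $p_1$ on $[R,B]$, and within $1/2$ of $p_0$ on $[-B,-R]$. The right side of (10) is therefore at least $1-q\ge1/2$. By (9), the left side is at most $4qe^{R^2/16}\le1/2$. This is a contradiction. $\square$

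We shall draw $x$ uniformly among the words with a prescribed value of $u(x)$, that is, with a prescribed number $i$ of ones. The probability that $d'$ given coordinates show a given pattern with $j$ ones is then
$$\frac{(i)_j\,(M-i)_{d'-j}}{(M)_{d'}},\tag{11}$$
where $(\cdot)_j$ is the falling factorial. This is a polynomial in $u$ of degree at most $d'$.

### 4.2 Three types of neurons

Put $F=3B/(1-\gamma)$. A *literal* is a variable $\omega_j(n)$ or $1-\omega_j(n)$.

- A **coin** has $J(n)=0$. It emits independent fair bits.
- A **gate** has $J(n)=-B+F\cdot(\text{a sum of one or two literals})$. It is meant to emit their disjunction at time $n+1$. This includes copy, NOT and NAND.
- There are two **readers**, $\mathsf p$ and $\mathsf s$, with
$$J_{\mathsf p}(n)=u(x(n))+\sigma+F(1-e(n)),\qquad J_{\mathsf s}(n)=u(x'(n))+F(1-e(n)).$$

Here $x,x'$ are the spikes of two groups of $M$ gates. The signal
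$$e(n)=\omega_{\mathsf c}(n-2)\big(1-\omega_{\mathsf c}(n-3)\big)$$
is produced by three gates from a coin $\mathsf c$. It equals $1$ with probability $1/4$, and never twice in a row. Its role is to reset the readers before they are used. All these neurons satisfy the strength bound $\Lambda$.

Let $B_0=\frac12B\sqrt{1-\gamma^2}$. Call a time interval *calm* if $|\xi_k(n)|<B_0$ for every neuron throughout it. Denote the replies of the readers by $v(n)=\omega_{\mathsf p}(n+1)$ and $v'(n)=\omega_{\mathsf s}(n+1)$.

**Lemma 3.** *After the first $C$ steps of a calm interval, and whatever the earlier history, every gate emits the intended bit. Moreover $v(n)=v'(n)=1$ if $e(n)=0$. If $e(n)=1$, both readers have age $1$ at time $n+1$, and*
$$v(n)=\mathbf 1\{u(x(n))+\sigma+\xi_{\mathsf p}(n+1)>0\},\qquad v'(n)=\mathbf 1\{u(x'(n))+\xi_{\mathsf s}(n+1)>0\}.$$

*Proof.* Apart from its nonnegative terms in $F$, every input is at least $-2B$. Suppose that a term $F$ is present at time $n$. The sum in (3) at time $n+1$ is then at least $F-2B/(1-\gamma)\ge B$. Hence $U\ge2B_0$, and the neuron spikes. This covers gates with a true literal and readers with $e(n)=0$.

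Suppose that a gate has no true literal at time $n$, at least $n_0$ steps into the interval. By what we have just shown, all the inputs in (3) which date from the interval equal $-B$, since any other would have caused a later spike. Older inputs contribute at most $2F\gamma^{n_0}/(1-\gamma)\le B/2$, for a suitable $n_0=n_0(\gamma)$. So $U\le-B_0$, and the gate is silent.

Finally, $e(n)=1$ implies $e(n-1)=0$. The readers then spiked at time $n$, and (3) has a single term. $\square$

### 4.3 The computation performed by the network

Let $H=2\lceil\Lambda^2/q^2\rceil$, and let $L$ be a delay to be fixed below. Attach to each time $n$ an independent block $\rho(n)$ of fair bits, its *seed*. The following draws use disjoint parts of it.

1. Draw a test bit $\chi(n)$, equal to $1$ with probability $q$.
2. Compute, with $\operatorname{sign}0=1$,
$$\hat\sigma(n)=\operatorname{sign}\sum_{m=n-L-H}^{n-L-1}e(m)\chi(m)(2v(m)-1).$$
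3. Put $u_n=0$ if $\chi(n)=1$, and otherwise draw $u_n$ from $\pi_{\hat\sigma(n)}$. Draw $x(n)$ uniformly subject to $u(x(n))=u_n$.
4. Draw $u'_n$ from $|\nu|$. Draw $x'(n)$ uniformly subject to $u(x'(n))=u'_n$.
5. Let $m=n-L-1$. If $e(m)v'(m)=1$, put $o(n)=\frac12\big(1+\hat\sigma(n)\operatorname{sign}\nu(u'_m)\big)$. Otherwise let $o(n)$ be a fair bit.

A word is drawn bit by bit, each bit being $1$ with probability equal to the number of remaining ones divided by the number of remaining positions. We round all cumulative probabilities to $\lceil\Lambda^2\rceil$ binary digits. This has a negligible effect per time step, and impossible outcomes remain impossible.

The outputs $x(n),x'(n),o(n)$ are now a Boolean function of $\rho(n)$ and of the values $\rho(m),e(m),v(m),v'(m)$ in the window of rule 2. This function involves only tables of moderate size, counters and comparisons. It therefore has a NAND circuit of moderate size, which depends neither on $\sigma$ nor on $L$.

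**Masking.** We transform this circuit as in [12]. Each bit $\alpha$ is represented by $2d+1$ *shares* $\alpha_i$, whose sum modulo $2$ is $\alpha$. A seed bit is by definition the sum of $2d+1$ coins. A *public* bit, meaning a value of $e$, $v$ or $v'$, is represented by $2d+1$ copies of itself.

A NAND with inputs $\alpha,\alpha'$ is replaced by a *module*. It takes a fresh coin $r_{ij}$ for each pair $i<j$, and computes modulo $2$
$$r_{ji}=r_{ij}+\alpha_i\alpha'_j+\alpha_j\alpha'_i,\qquad\alpha''_i=1+\alpha_i\alpha'_i+\sum_{j\ne i}r_{ij}.\tag{12}$$
Then $\sum_i\alpha''_i=1+\alpha\alpha'$, as required.

The coin $r_{ij}$, the bit $r_{ji}$ and the intermediate wires of the first formula receive the *label* $\{i,j\}$. Shares of index $i$ and the intermediate wires of the second formula receive the label $\{i\}$. Each of the $2M+1$ outputs is finally recovered from its shares by a separate *adder*.

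**The network.** Let $L$ be the depth of the masked circuit, written with NAND gates. Realize each wire by a neuron. The fresh coins used for time $n$ fire at time $n-L$, when all the other inputs are also available. Insert copy gates so that the outputs appear exactly at time $n$. A copy inherits the label, or belongs to the adder, of the wire it copies.

The neuron emitting $o(n)$ is $\mathsf o$. The number $N$ of neurons is moderate, and $\sigma$ occurs only in $I_{\mathsf p}$.

### 4.4 Relaxation

Call *ideal* the process $\bar\omega$, driven by the same noise, in which the conclusions of Lemma 3 hold at all times. Despite the feedback through $\mathsf p$, it is an explicit function of recent noise. Indeed, if $e(m)\chi(m)=1$ then $u_m=0$, whatever $\hat\sigma(m)$ may be. Thus
$$\hat\sigma(n)=\operatorname{sign}\sum_{m=n-L-H}^{n-L-1}e(m)\chi(m)\operatorname{sign}\big(\sigma+\xi_{\mathsf p}(m+1)\big).\tag{13}$$
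From (13) and the coins one obtains $x,x'$, then $v,v'$, then $o$ and all the wires. Each stage looks back at most $C(L+H)$ steps.

The same deductions apply to the true process inside a calm interval. With $\tau=C(L+H)$ and $C$ large, we get
$$(n-\tau,n]\text{ calm}\quad\Longrightarrow\quad\omega(n)=\bar\omega(n),\text{ whatever the earlier history}.\tag{14}$$
The probability that this interval is not calm is at most $2N\tau e^{-B_0^2/2}$, which is negligible.

The terms of (13) with even $m$ are independent, and so are those with odd $m$. Each has mean $\sigma q(2\Phi(1)-1)/4$. Hoeffding's inequality gives, in the ideal process,
$$\mathbb P[\hat\sigma(n)\ne\sigma]\le2e^{-c\Lambda^2}.\tag{15}$$

*Proof of Theorem 2(a).* Run two copies from different histories with the same noise. Let $p_j$ be the probability that they disagree somewhere in block $j$, the interval $((j-1)\tau,j\tau]$. Count block $0$ as a disagreement.

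For $j\ge2$, let $i$ be the last of the blocks $0,\dots,j-2$ containing a disagreement, and condition on the evolution up to the end of block $j-2$. There are two cases.

- If $i=j-2$, a disagreement in block $j$ requires, by (14), that blocks $j-1$ and $j$ are not both calm. This has probability at most $1/6$.
- If $k=j-2-i\ge1$, the copies have agreed for $k\tau$ steps. By (4), summed over neurons and later times, they ever disagree again with probability at most $CNA\gamma^{k\tau}$. This is at most $6^{-k-1}$, because $\log(NA)\le\Lambda^2\le H$ and $\tau/H$ is large.

Hence $p_j\le\sum_{i=0}^{j-2}6^{-(j-1-i)}p_i$, and induction gives $p_j\le2^{1-j}$. Summing over $j>\lfloor n/\tau\rfloor$ shows that the relaxation time is at most $\tau$, which is moderate. $\square$

### 4.5 Spontaneous statistics

*Proof of Theorem 2(b).* By (14), it suffices to treat the ideal process, at a negligible cost for each time in $\mathcal T$.

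**Removing the masked wires.** The labels of the neurons in $\mathcal J$ contain at most $2d$ indices. Choose an index $j_0$ which occurs in none of them. Let $Z$ be the family, over all times, of the following bits:

- the shares of index $i\ne j_0$ of the seed bits;
- in each module, the coins $r_{ij}$ with $i<j$ and $i,j\ne j_0$;
- in each module, the output shares $\alpha''_i$ with $i\ne j_0$.

Condition on the seeds, on the coin $\mathsf c$ and on the noise of the readers. These determine all the variables of rules 1–5. The bits of the first kind are still independent and fair.

Now reveal the modules of each evaluation in order. Given the input shares of a module and its coins avoiding $j_0$, (12) shows that $\alpha''_i$, for $i\ne j_0$, is the coin of the pair $\{i,j_0\}$ plus a known bit. These coins are distinct and fresh. Therefore $Z$ consists of independent fair bits, and is independent of the variables on which we conditioned.

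Every wire whose label avoids $j_0$ is a function of $Z$ and of public bits. The only point to check is the term $r_{ij_0}$ in the computation of $\alpha''_i$. It is recovered from $\alpha''_i$ by (12).

Every wire of an adder is a function of $Z$ and of the output of that adder, since these determine the missing share. Let $x_{\mathcal J},x'_{\mathcal J}$ be the coordinates whose adders meet $\mathcal J$. There are at most $d$ of them.

We conclude that the spikes of $\mathcal J$ at time $n$ are a function, the same for both values of $\sigma$, of $Z$ and of
$$V(m)=\big(\omega_{\mathsf c}(m),v(m),v'(m),o(m),x_{\mathcal J}(m),x'_{\mathcal J}(m)\big),\qquad|m-n|\le\tau.$$

**Matching the remaining variables.** In rules 3–5, replace $\hat\sigma$ by $\sigma$ and the rounded draws by exact ones. By (15), this changes each $V(m)$ with negligible probability. We claim that the law of the modified process $V$ does not depend on $\sigma$.

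Given the spike train of $\mathsf c$, the groups
$$(x(m),v(m)),\qquad(x'(m),v'(m),o(m+L+1)),\qquad m\in\mathbb Z,$$
are now all independent. In the first group, $u_m$ has law $\mu_\sigma$. By (11) and Lemma 2(b), the law of $(x_{\mathcal J}(m),v(m))$ does not depend on $\sigma$, for either value of $e(m)$.

In the second group, the law of $(x'(m),v'(m))$ does not involve $\sigma$, and the output is a fair bit unless $e(m)v'(m)=1$. Suppose that $e(m)=1$, and let $p$ be the polynomial (11) of a pattern of $x'_{\mathcal J}$. The probability of this pattern together with $v'(m)=1$ and $o(m+L+1)=1$ is
$$\tfrac12\sum\big(|\nu|+\sigma\nu\big)\Phi\,p=\tfrac12\sum|\nu|\,\Phi\,p,$$
by Lemma 2(a). This proves the claim.

The total variation distance is thus at most $|\mathcal T|$ times a negligible quantity. A monomial of degree at most $d$ involves at most $d$ neurons and $d$ times, and $d$ is moderate. Both assertions follow. $\square$

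### 4.6 Linear response

*Proof of Theorem 2(c).* Apply (5) with $k=\mathsf s$ and $f=\omega_{\mathsf o}(n)$. Consider the term of index $m$, and suppose that $(m-2\tau,m]$ is calm. If $e(m-1)=0$, the reader spikes with $U\ge2B_0$, so $\zeta_m$ is negligible. If $e(m-1)=1$, its age is $1$, so $w_m=\mathbf 1\{m=1\}$.

The other realizations contribute negligibly, since $|w_m\zeta_m|\le C\Lambda\gamma^{m-1}$. With (14), it follows that $K^\sigma(n)$ equals
$$\mathbb E[o(n)\bar\zeta],\qquad\text{where }\bar\zeta=e(0)\,y\,\lambda(yu'_0),\quad y=2v'(0)-1,$$
up to a negligible error uniform in $n$. Here all variables belong to the ideal process.

The average of $\bar\zeta$ over $\xi_{\mathsf s}(1)$ alone is zero. The bit $o(n)$ depends on this variable only for $n=n_*:=L+1$. So the expectation vanishes at all other lags. At $n_*$, rule 5 and (15) give, up to a negligible error,
$$\mathbb E\big[(o(n_*)-\tfrac12)\bar\zeta\big]=\frac14\cdot\frac\sigma2\sum\nu\,\Phi\,\lambda=\frac\sigma8\sum\nu\,\varphi.$$
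Since $\beta\le\Lambda$, Lemma 2(a) yields $\sigma K^\sigma(n_*)\ge e^{-C\beta}$.

The sum of $|K^\sigma(n)|$ over $n\le\tau\Lambda^2$, $n\ne n_*$, is negligible. For the remaining lags, $w_m\zeta_m$ is centred, so part (a) and (5) give
$$|K^\sigma(n)|\le C\sum_{m=1}^n\gamma^{m-1}2^{-(n-m)/\tau}\le C\,2^{-n/\tau}.$$
Their sum is negligible as well. $\square$

### 4.7 The optimal order

Consider a procedure which receives $N$, $j$, $k$, $n$ and all the correlations of order at most $d$, each with an arbitrary error at most $\delta$. It must predict $K_k[\omega_j(n)]$. Let $\mathcal E(\Lambda,d,\delta)$ be the least worst-case error of such a procedure, over networks of any size and of strength at most $\Lambda$. Decrease $c_0$ if necessary, so that the range of $\delta$ below is never empty.

**Corollary.** *If $\Lambda\ge\Lambda_0$, $\sqrt\Lambda\le d\le c_0\Lambda^2$ and $e^{-c_1\Lambda^2}\le\delta\le\frac12e^{-C_1d}$, then*
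$$e^{-C(d^2/\Lambda)^{1/3}}\le\mathcal E(\Lambda,d,\delta)\le Ce^{-c(d^2/\Lambda)^{1/3}}.$$
*For $\delta=e^{-c_1\Lambda^2}$, the least $d$ with $\mathcal E(\Lambda,d,\delta)\le\varepsilon$ satisfies (2).*

*Proof.* The exact correlations of one network of Theorem 2 are admissible data for both, which gives the lower bound. For the upper bound, return the response of any network of strength at most $\Lambda$ compatible with the data, and use Theorem 1(b). Since $\mathcal E$ is nonincreasing in $d$, solving for $d$ gives (2). $\square$

## 5 Discussion

The response formula of [1] is exact in this model. We have measured how much of it survives when only correlations of bounded order are kept.

**Monomial expansion.** Pairs and triplets, or any other fixed order, do not suffice uniformly in the coupling. At the precision considered here, correlations of order $\sqrt\Lambda$ can miss the sign of a response of order one. This already happens for $\gamma=0$, where the memory has depth one. On the positive side, the polynomial $P_k$ of Section 3 indicates which monomials to retain. They are the monomials occurring in low powers of the margin, with coefficients given by polynomial approximation.

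**Correlation decay.** For $d$ of order $\sqrt\Lambda$, our networks relax in a time polynomial in $\Lambda$. Yet a recording of $d$ neurons must last a time of order at least $e^{c_1\Lambda^2}$ to distinguish them. Neither hidden neurons nor exponentially slow relaxation is needed for the failure.

**Data.** The upper bound requires correlations known within $e^{-Cd}$, and it controls one lag at a time. In the lower bound the correlations agree within $e^{-c\Lambda^2}$, a fixed power of the smallest firing probability that the strength bound allows. We have not settled whether exactly known correlations of a fixed order determine the response.

**Typical networks.** Our example is engineered and uses strong synapses. It does not conflict with the simulations of [1], or with the weak coupling theories [4, 5]. It shows that a general justification of low order truncations at large $\Lambda$ needs further assumptions on the network. We have not treated the conductance based model of [1].
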